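# Block thresholding and the computational limits of covariance matrix estimation with unknown labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal estimators of a structured covariance matrix usually rely on knowing which variable occupies which position in the structure. This paper studies how accuracy trades against computation when the positions are unknown. The structure is an arbitrary array of bounds on the entries, given up to a permutation of the variables. For each $D$ we introduce a modulus $\omega_D$, the largest spectral norm of a matrix that obeys the bounds and stays below the noise level on every set of $D$ variables. A block thresholding estimator, defined by a semidefinite program of size $p^{O(D)}$, has spectral norm error of order $\omega_D+(\log p/n)^{1/2}$. In high dimensions, no sum of functions of $D$ variables at a time does better, and in particular no polynomial of degree $D$. The bounds agree up to constant factors for every structure and every $2\le D\le n/\log p$. For bandable matrices in unknown order, the rate for the squared error is $(\log p/(nD))^{\alpha/(\alpha+1)}+(\log p/n)^{2\alpha/(2\alpha+1)}$, and it is attained without knowledge of $\alpha$.

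*AMS subject classifications.* Primary 62H12; secondary 62C20, 68Q17.

*Key words and phrases.* Adaptive estimation, block thresholding, computational lower bound, covariance matrix, low-degree method, spectral norm.

## 1. Introduction

When the dimension exceeds the sample size, a covariance matrix can be estimated in the spectral norm only under structural assumptions. Such an assumption usually has two parts: a pattern of dependence, and an assignment of the variables to positions in that pattern. This paper concerns what happens when the second part is missing.

Let $X^{(1)},\dots,X^{(n)}$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, and let $\bar\Sigma=n^{-1}\sum_l X^{(l)}X^{(l)\mathsf T}$. An unknown mean would cost one observation. Fix $M_0>1$ and let $\mathcal S$ be the set of covariance matrices with eigenvalues in $[M_0^{-1},M_0]$. The standard example of a structure is the bandable class of Bickel and Levina (2008a),
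$$
\mathcal C_\alpha=\Big\{\Sigma\in\mathcal S:\ \max_j\sum_{i:|i-j|\ge k}|\sigma_{ij}|\le Mk^{-\alpha}\ \text{ for all }k\ge1\Big\}.
$$
For $p\ge n$, Cai, Zhang and Zhou (2010) showed that tapering attains the minimax rate $n^{-2\alpha/(2\alpha+1)}+\log p/n$ under the squared spectral norm. Cai and Yuan (2012) attained this rate without knowing $\alpha$. They cut $\bar\Sigma$ into blocks and keep a block when its spectral norm exceeds the noise level.

Both procedures need the order of the variables. Entrywise thresholding [Bickel and Levina (2008b), El Karoui (2008)] does not, and it is minimax for sparse matrices with no further structure [Cai and Zhou (2012)]. On $\mathcal C_\alpha$, however, its rate is only $(\log p/n)^{\alpha/(\alpha+1)}$.

Without the order, one can still examine every block on $D$ variables, at a cost of about $p^D$ operations. How much accuracy does this buy, and is there a better use for the same computation? We address these questions for all patterns at once.

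A *profile* is a symmetric $p\times p$ matrix $\tau$ with nonnegative entries and zero diagonal. Write $\tau^\pi$ for $\tau$ with its rows and columns relabeled by a permutation $\pi$, and set
$$
\mathcal C(\tau)=\{\Sigma\in\mathcal S:\ \text{for some }\pi,\ |\sigma_{ij}|\le\tau^\pi_{ij}\text{ for all }i\ne j\}.
$$
Bands, spatial grids, overlapping groups and arbitrary weighted networks are all profiles.

Let $X_S$ denote the observations on the variables in $S\subset[p]=\{1,\dots,p\}$. Call a statistic *$D$-local* if it has the form
$$
\sum_{S\subset[p],\ |S|\le D}f_S(X_S),
$$
where the $f_S$ are arbitrary scalar- or matrix-valued functions, square integrable under every $\Sigma\in\mathcal S$. Tapering and entrywise thresholding are 2-local, and every polynomial of degree $D$ in the data is $D$-local. Classes of this kind are a standard proxy for algorithms with running time about $p^D$ [Hopkins (2018), Schramm and Wein (2022), Kunisky (2025)].

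Put $\varepsilon=(\log p/n)^{1/2}$, and write $A_V$ for the principal submatrix of $A$ on $V$. The central quantity of the paper is
$$
\omega_D(\tau)=\max\big\{\|A\|:\ A=A^{\mathsf T},\ 0\le a_{ij}\le\tau_{ij},\ \ \|A_V\|_F^2\le\varepsilon^2|V|\ \text{ whenever }|V|\le D\big\}.\tag{1.1}
$$
Suppose that $p\ge n^\beta$ for a fixed $\beta>2$. We prove that, for every profile and every $2\le D\le n/\log p$, the rate
$$
\min\Big\{\omega_D(\tau)^2+\frac{\log p}{n},\ 1\Big\}\tag{1.2}
$$
is attained over $\mathcal C(\tau)$ by a block thresholding program of size $p^{O(D)}$, and cannot be improved by any $D$-local estimator. The constants do not depend on $\tau$, $D$, $n$ or $p$, and there is no logarithmic gap.

For bandable matrices in unknown order the condition $p\ge n$ suffices, and the rate is
$$
\Big(\frac{\log p}{nD}\Big)^{\alpha/(\alpha+1)}+\Big(\frac{\log p}{n}\Big)^{2\alpha/(2\alpha+1)}.\tag{1.3}
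$$
The exponent of Bickel and Levina and the exponent of Cai, Zhang and Zhou are therefore the two ends of a single curve. Another consequence of (1.2) is that, for bounded $D$, entrywise thresholding is rate optimal among $D$-local estimators over every class defined by a constraint that is invariant under relabeling the variables and shrinking the entries.

The closest earlier results concern a single sparse spike. Berthet and Rigollet (2013) and Brennan and Bresler (2019) derived its hardness from the planted clique conjecture. Ding et al. (2024) found the trade-off between signal strength and subexponential running time, with a low-degree lower bound for detection; see also Holtzman, Soffer and Vilenchik (2020). Their curve corresponds to (1.1) when $\tau$ is one clique. Schramm and Wein (2022) and Sohn and Wein (2025) developed low-degree lower bounds for estimation, and our argument builds on the dual certificates of the latter paper.

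General planted graphs have been studied from the point of view of testing by Yu, Zadik and Zhang (2024) and Elimelech and Huleihel (2025); see also Choi, Patil and Rinaldo (2026). Testing bounds do not suffice here, because a pattern spread over all the variables can be easy to detect and hard to estimate. For unknown orderings, Wagaman and Levina (2009) proposed a method of reordering before banding, and Chandrasekaran and Jordan (2013) compared convex relaxations for a permuted tridiagonal matrix. Low-degree bounds for seriation appear in Berenfeld, Carpentier and Verzelen (2024) and Even, Giraud and Verzelen (2025). We know of no earlier trade-off with matching bounds for estimation under an arbitrary pattern.

Section 2 constructs the estimator. Section 3 states the upper and lower bounds and the two inequalities on which they rest. Section 4 evaluates the rate in examples, Section 5 discusses the scope of the results, and Section 6 contains the proofs.

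Throughout, $3\le n\le p$ and $2\le D\le n/\log p$, so that $\varepsilon<1$. Constants $c,C$ depend only on $M_0$ unless stated otherwise. For matrices, $\circ$ is the entrywise product and $\preceq$ is the semidefinite order. The expressions $|A|$, $A_+$, $1-A$ and $A\le B$ are read entrywise. We often use the fact that $|A|\le B$ implies $\|A\|\le\|B\|$.

## 2. Block thresholding with unknown labels

The construction has two steps. The profile is first covered by small weighted blocks, without reference to the data. The data then determine where copies of these blocks are placed.

### 2.1. Construction of blocks

A *block* is a triple $B=(V,G,z)$. Here $V\subset[p]$ has at most $D$ elements, $G$ is a profile supported on $V\times V$, and the vector $z$ is positive on $V$ and zero elsewhere. We require
$$
\varepsilon^2\sum_{j\in V}\frac{g_{ij}^2}{z_iz_j}\le1\qquad\text{for all }i\in V.\tag{2.1}
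$$
Given a constant $\lambda_0$, a symmetric matrix $Y$ is *below the threshold on $B$* if
$$
-\lambda_0\operatorname{diag}(z)\preceq G\circ Y\preceq\lambda_0\operatorname{diag}(z).
$$
For example, take $g_{ij}=1$ for all distinct $i,j\in V$ and $z_i=\varepsilon|V|^{1/2}$. The condition then compares the spectral norm of the off-diagonal part of $Y_V$ with $\lambda_0(|V|\log p/n)^{1/2}$. General weights are needed for irregular profiles.

These inequalities can be added. If $Y$ is below the threshold on each of several blocks, and $y_B\ge0$, then
$$
\Big\|\Big(\sum_By_BG_B\Big)\circ Y\Big\|\le\lambda_0\Big\|\sum_By_Bz_B\Big\|_\infty.\tag{2.2}
$$
For overlapping blocks, (2.2) takes the place of the norm compression inequality of Cai and Yuan (2012).

A *cover* is a collection of at most $p^2$ blocks such that $T=\sum_BG_B$ has entries in $[0,1]$. We call $T$ its taper. The *cost* of the cover for a profile $\tau$ is
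$$
\Big\|(1-T)\circ\tau+\operatorname{diag}\Big(\sum_Bz_B\Big)\Big\|.
$$
It bounds both the bias $\|(1-T)\circ\tau\|$ and the noise level $\|\sum_Bz_B\|_\infty$.

**Lemma 1.** *Every profile $\tau$ has a cover of cost at most $3\omega_D(\tau)$.*

After multiplication by $z_i$, condition (2.1) is convex in $(G,z)$. The search for a cover is therefore itself a convex problem of size $p^{O(D)}$.

### 2.2. Block thresholding

To allow adaptation, start with a list $\mathcal P$ of at most $p$ profiles that includes the zero profile. For each $\tau\in\mathcal P$ fix a cover, with taper $T_\tau$ and cost $\operatorname{cost}(\tau)$. The zero profile receives the empty cover. Let $\mathcal B$ consist of all blocks of these covers, each moved by every injection of its vertex set into $[p]$.

Minimize $\rho$ over weights $y_B\ge0$, $B\in\mathcal B$, and symmetric matrices $E$. With $\hat T=\sum_By_BG_B$, the constraints are as follows.

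(a) *The kept part has little noise:* $\|\sum_By_Bz_B\|_\infty\le\rho$.

(b) *The taper is locally admissible:* for every $V$ with $|V|=D$, the matrix $\hat T_V$ lies in the convex hull of the matrices $(T_\tau^\pi)_V$, over $\tau\in\mathcal P$ and permutations $\pi$.

(c) *The discarded part is insignificant:* $\big\||E|\big\|\le\rho$, and $(1-\hat T)\circ\bar\Sigma-E$ is below the threshold on every $B\in\mathcal B$.

Take the minimizer of smallest Euclidean norm, and set $\hat T=0$ if the constraints are infeasible. The estimator $\hat\Sigma$ is the tapered matrix $(I+\hat T)\circ\bar\Sigma$ with its eigenvalues clipped to $[M_0^{-1},M_0]$. We take $\lambda_0=c_0M_0$, where $c_0$ is the absolute constant of Theorem 3.3.

There are at most $p^{D+3}$ blocks, and each convex hull in (b) has at most $p^{D+1}$ generators. Hence this is a semidefinite program of size $p^{O(D)}$. It does not attempt to recover the permutation. Constraint (b) is a local relaxation in the spirit of Sherali and Adams (1990), and it prevents the taper from fitting the noise inside a block.

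## 3. Adaptivity and optimality

The estimator satisfies an oracle inequality over the list of profiles and over all labelings.

**Theorem 3.1.** *Let $\Sigma\in\mathcal S$ have off-diagonal part $A$. Then*
$$
\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\min\Big\{\min_{\tau\in\mathcal P,\ \pi}\Big(\operatorname{cost}(\tau)+\big\|(|A|-\tau^\pi)_+\big\|\Big)^2+\frac{\log p}{n},\ 1\Big\}.
$$
*In particular, with the covers of Lemma 1, $\hat\Sigma$ attains the rate (1.2) over $\mathcal C(\tau)$ for all $\tau\in\mathcal P$ simultaneously.*

The same bound holds for the precision matrix, since $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le M_0^2\|\hat\Sigma-\Sigma\|$. The next theorem is the converse.

**Theorem 3.2.** *Let $0<\delta<1/2$. There is $c>0$, depending only on $\delta$ and $M_0$, such that for every profile $\tau$ and every $D$-local estimator $\tilde\Sigma$,*
$$
\sup_{\Sigma\in\mathcal C(\tau)}\mathbb E\|\tilde\Sigma-\Sigma\|^2\ge c\min\Big\{\omega_D(\tau)^2+\frac{\log p}{n},\ 1,\ \frac{p^{1/2-\delta}}{n}\Big\}.
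$$

If $p\ge n^\beta$ with $\beta>2$, the choice $\delta=1/2-1/\beta$ makes the last term at least one. The lower bound is then (1.2).

### 3.1. Main strategy

The modulus (1.1) connects the two theorems.

- By convex duality, a small modulus yields a cover of small cost. This is Lemma 1.
- A concentration inequality controls the noise on every placement of every block. The true placement is then feasible for the program, and every solution is accurate.
- Conversely, take a matrix attaining the modulus and give it random labels and signs. The correlation of a $D$-local statistic with its leading eigenvector expands over connected sets of at most $D$ variables. The constraint in (1.1) makes this expansion converge.

### 3.2. Concentration inequality

Write $W=\bar\Sigma-\Sigma$. Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012) bounded the entrywise product of $W$ with one fixed matrix. We need a bound that is uniform over labelings.

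**Theorem 3.3.** *Let $\mathcal L$ be a set of at most $p^6$ labels, and let $K$ be a symmetric real function on $\mathcal L\times\mathcal L$. For $V\subset[p]$ and $\ell:V\to\mathcal L$, let $K^\ell$ be the matrix with zero diagonal and off-diagonal entries $K(\ell_i,\ell_j)$. There is an absolute constant $c_0\ge1$ such that, with probability at least $1-p^{-3}$, we have $\max_{i,j}|w_{ij}|\le c_0M_0\varepsilon$ and*
$$
\|K^\ell\circ W_V\|\le c_0M_0\,\varepsilon\,\max_{i\in V}\Big(\sum_{j\in V}(K^\ell_{ij})^2\Big)^{1/2}
$$
*for all $V$ with $|V|\le D$ and all $\ell$.*

### 3.3. Correlation inequality

Let $r_0=\min\{1/2,\,1-M_0^{-1}\}$. Let $A$ be a profile with $\|A\|\le r_0$, and let $u$ be a nonnegative unit vector with $Au=\|A\|u$. We define a prior on $\mathcal C(A)$.

In a *configuration* $\eta$, each variable $i$ is either inactive, or active with a label $\ell_i\in[p]$ and a sign $\xi_i\in\{\pm1\}$. Active variables have distinct labels. A configuration with $N$ active variables has probability proportional to $(2p)^{-N}$. For active variables set
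$$
\theta_{ij}=\xi_i\xi_j\,a_{\ell_i\ell_j},\qquad U_i=\xi_iu_{\ell_i},
$$
and set all other entries of $\Theta$ and $U$ to zero. Given $\eta$, the data have covariance $I+\Theta$, which belongs to $\mathcal C(A)$.

**Theorem 3.4.** *Let $0<\delta<1$. Suppose that the row sums of $A$ are at most $s$, and that*
$$
ns^2\le p^{1-\delta},\qquad \|A_V\|_F^2\le\frac\delta4\,\varepsilon^2|V|\quad\text{whenever }|V|\le D.\tag{3.1}
$$
*If $p\ge p_0(\delta)$, then for all $i\ne j$ and every real $D$-local statistic $f$,*
$$
|\mathbb E\,U_iU_jf|\le10\,p^{-3/2-\delta/4}(\mathbb Ef^2)^{1/2}.\tag{3.2}
$$
*Moreover, every $D$-local estimator satisfies $\mathbb E\|\tilde\Sigma-(I+\Theta)\|^2\ge10^{-6}\|A\|^2$. The expectations are over both the prior and the data.*

The labels under this prior are dependent, but switching a set of variables off changes the probability of a configuration by an explicit factor. That identity replaces independence in the proof.

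## 4. Examples

We begin with the bandable class. Let $\mathcal C_\alpha^*$ be the set of all relabelings of matrices in $\mathcal C_\alpha$. Let $\mathcal P$ consist of the band profiles $\tau^{(k)}_{ij}=M_0\mathbb I(0<|i-j|<k)$, $1\le k\le p$, with the covers of Lemma 1.

**Corollary 4.1.** *For all $\alpha,M>0$, the maximum risk of $\hat\Sigma$ over $\mathcal C^*_\alpha$ is at most $C$ times (1.3). The maximum risk of every $D$-local estimator is at least $c$ times (1.3). Here $c$ and $C$ depend only on $\alpha$, $M$ and $M_0$.*

The estimator uses neither $\alpha$ nor $M$. The exponent $2\alpha/(2\alpha+1)$ is reached when $D$ is of order $(n/\log p)^{1/(2\alpha+1)}$. With the order known, tapering reaches it with $D=2$.

Next, let $H$ be the adjacency matrix of a graph of degree $k\ge1$ on $[p]$ whose automorphisms act transitively on vertices and on edges. Let $\mu_D$ be the largest average degree of a subgraph with at most $D$ vertices.

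**Corollary 4.2.** *Let $p\ge n^\beta$ with $\beta>2$. Over $\mathcal C(M_0H)$, the rate*
$$
\min\Big\{\frac{k^2\log p}{n\,\mu_D},\ 1\Big\}
$$
*is attained by $\hat\Sigma$ with a suitable cover. It is also a lower bound for $D$-local estimators, up to a constant depending on $\beta$ and $M_0$.*

The return on computation is thus the density of the small subgraphs of $H$. For disjoint cliques, $\mu_D=\min(D-1,k)$. If the small subgraphs have bounded average degree, nothing is gained over the rate $k^2\log p/n$ for unstructured sparse matrices.

Finally, let $\mathcal T$ be any set of profiles and put $\mathcal C(\mathcal T)=\bigcup_{\tau\in\mathcal T}\mathcal C(\tau)$. Every constraint on the off-diagonal entries that is preserved by relabeling, by sign changes and by shrinking entries defines a class of this form.

**Corollary 4.3.** *Let $p\ge n^\beta$ with $\beta>2$, and suppose that $r=\varepsilon+\sup_{\tau\in\mathcal T}\|\min(\tau,\varepsilon)\|\le1$, where the minimum is entrywise. Then*
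$$
\frac{c\,r^2}{D}\le\inf_{\tilde\Sigma\ D\text{-local}}\ \sup_{\Sigma\in\mathcal C(\mathcal T)}\mathbb E\|\tilde\Sigma-\Sigma\|^2\le Cr^2,
$$
*where $c$ also depends on $\beta$. The upper bound is attained by an entrywise thresholding estimator that does not depend on $\mathcal T$.*

## 5. Discussion

Theorem 3.2 is an unconditional statement about $D$-local estimators. It is not a lower bound for all algorithms with a given running time. That interpretation rests on the low-degree heuristic, which has known exceptions [Buhai et al. (2025)]. In the other direction, $\hat\Sigma$ is defined by a program of size $p^{O(D)}$, and we do not claim that it is itself $D$-local. For bounded $D$, Corollary 4.3 gives matching bounds within the class of $D$-local estimators.

For a general profile, the two bounds match when the squared error is at most $p^{1/2-\delta}/n$. Some restriction of this kind is to be expected, since a row with many more than $p^{1/2}$ entries at the noise level stands out through its sum of squares. If a matrix attaining (1.1) has row sums comparable to its spectral norm, Theorem 3.4 extends the range to $p^{1-\delta}/n$. The rate for general profiles in the remaining range is left open.

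The upper bound uses normality only through the deviation inequality (6.1), so it extends to distributions that satisfy such an inequality. The list $\mathcal P$ may also have size $p^m$ for any fixed $m$, at the price of larger constants.

## 6. Proofs

The two inequalities are proved first, followed by the main theorems and the corollaries. The proofs of the lemmas come last.

### 6.1. Proof of Theorem 3.3

For a fixed matrix $H$, the variable $n\langle H,W\rangle$ is a weighted sum of independent centered $\chi^2_1$ variables. The weights have absolute value at most $M_0\|H\|_F$ and sum of squares at most $nM_0^2\|H\|_F^2$. Apply Lemma 1 of Laurent and Massart (2000) to the positive and negative weights separately. This gives
$$
\mathbb P\Big\{|\langle H,W\rangle|>4M_0\|H\|_F\big(\sqrt{x/n}+x/n\big)\Big\}\le4e^{-x}.\tag{6.1}
$$
Taking $x=8\log p$ proves the entrywise bound outside an event of probability $4p^{-6}$.

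Let $\mathcal N$ be the set of vectors of norm at most one with coordinates in $(4p)^{-1}\mathbb Z$. Every unit vector is within $1/4$ of $\mathcal N$. Hence $\|Y\|\le2\max_{v\in\mathcal N}|v^{\mathsf T}Yv|$ for symmetric $Y$.

Fix $V$, $\ell$ and $v$, and rank the elements of $V$ by decreasing $|v_i|$. For $1\le m\le\lceil\log_2D\rceil$, let $J_m$ be the set of elements with rank in $(2^{m-1},2^m]$. Let $H_m$ have entry $v_iv_jK^\ell_{ij}$ when $i\in J_m$ and $j$ precedes $i$, and zero otherwise. Then
$$
v^{\mathsf T}(K^\ell\circ W_V)v=2\sum_m\langle H_m,W\rangle.
$$
The matrix $H_m$ is determined by the triples $(i,\ell_i,v_i)$ of rank at most $2^m$. As $V$, $\ell$ and $v$ vary, it therefore takes at most $p^{11\cdot2^m}$ values. Use (6.1) with $x=15\cdot2^m\log p\le30n$. Outside an event of probability $\sum_{m\ge1}4p^{-4\cdot2^m}$, all these matrices satisfy
$$
|\langle H_m,W\rangle|\le C M_0\,\varepsilon\,2^{m/2}\|H_m\|_F
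$$
with an absolute constant $C$. The two exceptional probabilities sum to less than $p^{-3}$.

Let $\nu_m$ be the value of $|v_i|$ at rank $2^{m-1}$, or zero if there is no such rank. Monotonicity gives $\sum_m2^m\nu_m^2\le4$. Also
$$
\|H_m\|_F^2\le\nu_m^2\sum_{i\in J_m}\sum_j(K^\ell_{ij})^2v_j^2.
$$
By the Cauchy–Schwarz inequality,
$$
\sum_m2^{m/2}\|H_m\|_F\le2\Big(\sum_jv_j^2\sum_i(K^\ell_{ij})^2\Big)^{1/2}\le2\max_j\Big(\sum_i(K^\ell_{ij})^2\Big)^{1/2}.
$$
This proves the theorem. ∎

### 6.2. Proof of Theorem 3.4

Regard the data as an $n\times p$ matrix $X$, and let $\mathbb E_0$ denote expectation when its entries are independent standard normal. For $t\in\mathbb R^{n\times p}$ with columns $t_a$, put
$$
e_t(X)=\exp\big(\langle t,X\rangle-\|t\|_F^2/2\big),\qquad q_{ab}=\langle t_a,t_b\rangle.
$$
A multigraph $\Gamma$ assigns a nonnegative integer $\Gamma_{ab}$ to each pair $a<b$. Write
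$$
|\Gamma|=\sum\Gamma_{ab},\qquad\Gamma!=\prod\Gamma_{ab}!,\qquad q^\Gamma=\prod q_{ab}^{\Gamma_{ab}},
$$
and use the same power notation for other arrays.

Expand $q^\Gamma$ in monomials of $t$, and replace each monomial by the corresponding product of monic Hermite polynomials in $X$. Call the result $Q_\Gamma(X)$. The generating function of the Hermite polynomials gives $\mathbb E_0Q_\Gamma e_t=q^\Gamma$.

**Lemma 2.** *Let $\chi$ have the $\chi^2_n$ distribution. For real coefficients $c_\Gamma$,*
$$
\mathbb E_0\Big(\sum_\Gamma\frac{c_\Gamma Q_\Gamma}{\Gamma!}\Big)^2\le\mathbb E\sum_\Gamma\frac{\chi^{|\Gamma|}c_\Gamma^2}{\Gamma!},
$$
*and the series on the left converges in $L^2$ when the right side is finite.*

Fix $i\ne j$ and put $x=U_iU_j$. We construct a function $h(\eta,X)$ of small norm such that $\mathbb Exf=\mathbb Ehf$ for all $D$-local $f$. The idea of supporting such a certificate on events where a cluster carries no signal comes from Sohn and Wein (2025).

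*Step 1: Expansion over clusters.* For $V\subset[p]$, let $\mathcal G_V$ be the set of connected multigraphs with vertex set $V$. Define
$$
\Phi_V=\sum_{\Gamma\in\mathcal G_V}\frac{\Theta^\Gamma q^\Gamma}{\Gamma!},\qquad R_V=\exp\Big(\sum_{a<b,\ a,b\notin V}\theta_{ab}q_{ab}\Big),
$$
so that $\Phi_{\{i\}}=1$. Grouping multigraphs according to the component of $i$, as in the Mayer expansion, gives
$$
\mathbb E(e_t\mid\eta)=\exp\Big(\sum_{a<b}\theta_{ab}q_{ab}\Big)=\sum_{V\ni i}\Phi_VR_V.
$$
Suppose that $j\notin V$. Reversing all signs in $V$ preserves the prior, $\Phi_V$ and $R_V$, and changes the sign of $x$. Hence $\mathbb Ex\Phi_VR_V=0$.

Suppose that $j\in V$ and that $t$ has at most $D$ nonzero columns. Then $\Phi_V=0$ unless $|V|\le D$, because every vertex of $V$ meets an edge of each $\Gamma\in\mathcal G_V$. Let $\mathcal V$ be the family of sets of size at most $D$ that contain $i$ and $j$. For such $t$ we have shown that
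$$
\mathbb Exe_t=\sum_{V\in\mathcal V}\mathbb Ex\Phi_VR_V.\tag{6.2}
$$

*Step 2: The certificate.* Let $V\in\mathcal V$ and $v=|V|$. Call an assignment $\zeta$ of labels and signs to all of $V$ *available* if its labels are distinct and are not used by $\eta$ outside $V$. For $\Gamma\in\mathcal G_V$, both $x$ and $\Theta^\Gamma$ depend only on the configuration in $V$. We may therefore define
$$
c_\Gamma=(2p)^{-v}\sum_{\zeta\text{ available}}x(\zeta)\,\Theta(\zeta)^\Gamma,\qquad
h_V=\mathbb I(\text{all of }V\text{ is inactive})\sum_{\Gamma\in\mathcal G_V}\frac{c_\Gamma Q_\Gamma(X)}{\Gamma!}.
$$
Step 3 shows that the series converges in $L^2$.

When $V$ is inactive, $X_V$ is conditionally standard normal and independent of the other columns. Consequently
$$
\mathbb E(h_Ve_t\mid\eta)=\mathbb I(\text{all of }V\text{ is inactive})\,(2p)^{-v}\sum_{\zeta\text{ available}}x(\zeta)\Phi_V(\zeta)\,R_V.
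$$
Activating $V$ with an available $\zeta$ multiplies the prior probability by $(2p)^{-v}$ and leaves $R_V$ unchanged. Each configuration in which all of $V$ is active arises exactly once in this way. On all other configurations $\Phi_V=0$. It follows that
$$
\mathbb Eh_Ve_t=\mathbb Ex\Phi_VR_V.
$$

Set $h=\sum_{V\in\mathcal V}h_V$. By (6.2), $\mathbb Exe_t=\mathbb Ehe_t$ whenever $t$ is supported on a set $S$ of at most $D$ columns. The law of $X_S$ is a finite mixture of normal laws. By uniqueness of Laplace transforms, these $e_t$ span a dense subspace of its $L^2$ space. Hence $\mathbb Exf=\mathbb Ehf$ for every $D$-local $f$.

*Step 3: The norm of the certificate.* If $a\in V$ and $\Gamma\in\mathcal G_V$, then $q^\Gamma$ vanishes at $t_a=0$. Thus $Q_\Gamma$ has mean zero when column $a$ is integrated against the standard normal law. If $V\ne V'$, the product $h_Vh_{V'}$ vanishes unless $V\cup V'$ is inactive. Integrating over a column in the symmetric difference then shows that $\mathbb Eh_Vh_{V'}=0$.

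For an injection $\ell:V\to[p]$, write $A_\ell=(a_{\ell_a\ell_b})_{a,b\in V}$. Since $A$ and $u$ are nonnegative,
$$
|c_\Gamma|\le p^{-v}\sum_\ell u_{\ell_i}u_{\ell_j}A_\ell^\Gamma.
$$
Lemma 2 gives
$$
\mathbb Eh_V^2\le p^{-2v}\sum_{\ell,\ell'}u_{\ell_i}u_{\ell_j}u_{\ell'_i}u_{\ell'_j}\ \mathbb E\sum_{\Gamma\in\mathcal G_V}\frac{(\chi\,A_\ell\circ A_{\ell'})^\Gamma}{\Gamma!}.\tag{6.3}
$$
Every connected multigraph $\Gamma$ contains a spanning tree $\Lambda$, and $\Gamma!\ge(\Gamma-\Lambda)!$. For nonnegative weights $w$, therefore,
$$
\sum_{\Gamma\in\mathcal G_V}\frac{w^\Gamma}{\Gamma!}\le\exp\Big(\sum_{a<b}w_{ab}\Big)\sum_{\Lambda\text{ tree on }V}w^\Lambda.\tag{6.4}
$$

By (3.1) and the Cauchy–Schwarz inequality,
$$
\sum_{a<b}(A_\ell\circ A_{\ell'})_{ab}\le\kappa:=\frac{\delta v\log p}{8n}\le\frac18.
$$
Since $v\le n$,
$$
\mathbb E\chi^{v-1}e^{\kappa\chi}=(1-2\kappa)^{-n/2-(v-1)}\,\mathbb E\chi^{v-1}\le e^{2\kappa n}(6n)^{v-1}=p^{\delta v/4}(6n)^{v-1}.\tag{6.5}
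$$
For each tree $\Lambda$ on $V$,
$$
\sum_\ell u_{\ell_i}u_{\ell_j}A_\ell^\Lambda\le s^{v-1}.\tag{6.6}
$$
To see this, drop the injectivity requirement and successively sum out leaves other than $i$ and $j$. Each contributes a factor of at most $s$. What remains is a path of some length $m$, which contributes $u^{\mathsf T}A^mu=\|A\|^m\le s^m$.

There are $v^{v-2}$ trees on $V$, and at most $p^{v-2}/(v-2)!$ sets of size $v$ in $\mathcal V$. Also $v^{v-2}/(v-2)!\le e^v$ and $v\le2(v-1)$. Combining (6.3)–(6.6),
$$
\mathbb Eh^2\le p^{-3}\sum_{v\ge2}\big(ep^{\delta/4}\big)^v\Big(\frac{6ns^2}{p}\Big)^{v-1}\le p^{-3}\sum_{v\ge2}\big(6e^2p^{-\delta/2}\big)^{v-1}\le100\,p^{-3-\delta/2}
$$
for large $p$. The Cauchy–Schwarz inequality now gives (3.2).

*Step 4: From correlation to risk.* The number $N$ of active variables satisfies
$$
\frac{\mathbb P(N=k+1)}{\mathbb P(N=k)}=\frac{(p-k)^2}{(k+1)p}>1\qquad\text{for }k+1\le p/3.
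$$
Hence $\mathbb P(N\ge p/8)\ge1/2$ for large $p$. Two given labels are then both in use with probability $\mathbb EN(N-1)/\{p(p-1)\}\ge1/200$. With $r=\|A\|$, this gives $\mathbb EU^{\mathsf T}\Theta U\ge r/200$.

Let $F$ be the off-diagonal part of $\tilde\Sigma$, and put $\Delta=(\mathbb E\|F-\Theta\|^2)^{1/2}$. Apply (3.2) to each entry of $F$, and use $\|F\|_F^2\le p\|F\|^2$. We obtain
$$
|\mathbb EU^{\mathsf T}FU|\le10p^{-3/2-\delta/4}\cdot p\,(\mathbb E\|F\|_F^2)^{1/2}\le10p^{-\delta/4}(\Delta+r).
$$
Since $\|U\|\le1$, it follows that
$$
r/200\le\Delta+10p^{-\delta/4}(\Delta+r).
$$
Thus $\Delta\ge r/500$ for large $p$. Removing the diagonal at most doubles the spectral norm, so $\|F-\Theta\|\le2\|\tilde\Sigma-(I+\Theta)\|$. This completes the proof. ∎

### 6.3. Proof of Theorem 3.1

Apply Theorem 3.3 with labels $(B,a,\tau',a')$. Here $B=(V,G,z)$ is one of the at most $p^3$ blocks in the original covers, $a\in V$, $\tau'\in\mathcal P$ and $a'\in[p]$. For two labels with the same $B$ and $\tau'$, set
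$$
K\big((B,a,\tau',a'),(B,b,\tau',b')\big)=\frac{g_{ab}\,\{1-(T_{\tau'})_{a'b'}\}}{(z_az_b)^{1/2}},
$$
and set $K=0$ otherwise.

A placement of $B$ and a relabeling of $T_{\tau'}$ determine a labeling $\ell$. By (2.1), the rows of $K^\ell$ have Euclidean norm at most $1/\varepsilon$. So there is an event $\mathcal E$ of probability at least $1-p^{-3}$ on which $\max|w_{ij}|\le\lambda_0\varepsilon$ and
$$
(1-T_{\tau'}^{\pi'})\circ W\ \text{ is below the threshold on }B,\quad\text{for all }B\in\mathcal B,\ \tau'\in\mathcal P,\ \pi'.\tag{6.7}
$$
We work on $\mathcal E$. The choice $\tau'=0$ shows that $W$ itself is below the threshold on every block.

Fix $\tau\in\mathcal P$ and $\pi$. Put $T=T_\tau^\pi$ and $r=\operatorname{cost}(\tau)+\|(|A|-\tau^\pi)_+\|$. Then
$$
\big\|(1-T)\circ|A|\big\|\le r.\tag{6.8}
$$
Give weight one to the blocks of the cover of $\tau$, placed by $\pi$, and take $E=(1-T)\circ A$. By (6.7) and (6.8), this choice is feasible with $\rho=r$. The solution $(\hat T,E,\rho)$ of the program therefore has $\rho\le r$.

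Constraint (b) gives $0\le\hat T\le1$. Being below the threshold on a block is a convex condition that involves at most $D$ variables. Hence (b) and (6.7) imply that $(1-\hat T)\circ W$ is below the threshold on every block.

Now decompose the error:
$$
(I+\hat T)\circ\bar\Sigma-\Sigma=I\circ W+\hat T\circ W-(1-\hat T)\circ A.
$$
The first term has norm at most $\lambda_0\varepsilon$. By (2.2) and (a), the second has norm at most $\lambda_0r$. For the third, use that $T$ has zero diagonal to write
$$
(1-\hat T)\circ A=(1-T)\circ(1-\hat T)\circ A+T\circ E+T\circ\{(1-\hat T)\circ\bar\Sigma-E\}-T\circ(1-\hat T)\circ W.
$$
The first two terms have norm at most $r$ each, by (6.8) and (c). The last two have norm at most $\lambda_0r$ each, by (2.2) applied to the blocks that make up $T$. The total error is therefore at most $\lambda_0\varepsilon+(3\lambda_0+2)r$.

Eigenvalue clipping gives a nearest point of $\mathcal S$ in the spectral norm, so it at most doubles the error. It also ensures that $\|\hat\Sigma-\Sigma\|\le M_0$ always. The complement of $\mathcal E$ thus contributes at most $M_0^2p^{-3}\le M_0^2\varepsilon^2$ to the risk. ∎

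### 6.4. Proof of Theorem 3.2

For small $c$, the class contains $I$ and the $p$ matrices $I+c\varepsilon e_ie_i^{\mathsf T}$. These are $c\varepsilon$-separated. Each sample law is within Kullback–Leibler divergence $c^2\log p$ of the law under $I$. Fano's lemma [Tsybakov (2009), Theorem 2.5] gives a lower bound of order $\varepsilon^2$ for all estimators. Since $n\le p$, this also settles the case $p<p_0(\delta)$.

Rescale a matrix attaining (1.1) to obtain a profile $A\le\tau$ with
$$
r:=\|A\|=\min\Big\{\frac{\sqrt\delta}{2}\,\omega_D(\tau),\ r_0,\ \Big(\frac{p^{1/2-\delta}}{n}\Big)^{1/2}\Big\}.
$$
It satisfies the second condition in (3.1). It remains to prove a lower bound of order $r^2$. In view of the diagonal bound, we may assume that $\gamma:=r\sqrt n\ge1$.

Let $u\ge0$ be a unit vector with $Au=ru$. Define $A'$ and $B$ by
$$
a'_{ij}=a_{ij}\,\mathbb I\big(u_iu_j>0,\ \gamma^{-1}\le u_i/u_j\le\gamma\big),\qquad b_{ij}=a_{ij}\,\mathbb I(u_i>\gamma u_j>0).
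$$
The eigenvector equation gives
$$
\sum_ja'_{ij}\le\gamma r,\qquad\sum_ib_{ij}\le r/\gamma=n^{-1/2},\qquad r=u^{\mathsf T}A'u+2u^{\mathsf T}Bu.
$$

*Case 1: $u^{\mathsf T}A'u\ge r/2$.* Take $s=\gamma r$. Then $ns^2=(nr^2)^2\le p^{1-2\delta}$, so $A'$ satisfies (3.1). Since $\mathcal C(A')\subset\mathcal C(\tau)$, Theorem 3.4 gives the claim.

*Case 2: $u^{\mathsf T}Bu\ge r/4$.* Averaging over random bipartitions, we find complementary sets $S$ and $J$ such that the numbers $m_j=\sum_{i\in S}u_ib_{ij}$ satisfy $\sum_{j\in J}m_ju_j\ge r/16$. Hence $\sum_{j\in J}m_j^2\ge r^2/256$.

For $\xi\in\{\pm1\}^J$, let $\Sigma_\xi$ be the symmetric matrix with unit diagonal, entries $\xi_jb_{ij}$ on $S\times J$, and no other nonzero entries apart from their transposes. It belongs to $\mathcal C(\tau)$ and has eigenvalues in $[1/2,3/2]$.

Changing one sign changes $\Sigma_\xi$ by at most $(8/n)^{1/2}$ in Frobenius norm. The corresponding sample laws therefore have Kullback–Leibler divergence at most an absolute constant $C$. Their total variation affinity is at least $e^{-C}/2$ [Tsybakov (2009), Lemma 2.6]. For any estimator,
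$$
\|\tilde\Sigma-\Sigma_\xi\|^2\ge\sum_{j\in J}\Big(\sum_{i\in S}u_i\tilde\sigma_{ij}-\xi_jm_j\Big)^2.
$$
Average over $\xi$ and apply the two-point bound to each coordinate, as in Assouad's lemma. The average risk is at least $c\sum_jm_j^2\ge cr^2/256$. ∎

### 6.5. Proofs of the corollaries

*Proof of Corollary 4.1.* Let $A$ be feasible in (1.1) for $\tau^{(k)}$, and let $J\subset[p]$. If $|J|\le D$, then $\|A_J\|_F^2\le\varepsilon^2|J|$. Otherwise, averaging over the subsets of $J$ of size $D$ gives
$$
\|A_J\|_F^2\le\varepsilon^2\,\frac{|J|(|J|-1)}{D-1}.
$$
With respect to consecutive intervals of length $k$, the matrix $A$ is block tridiagonal. Its norm is at most three times the largest norm of a block. Therefore
$$
\omega_D(\tau^{(k)})\le C\varepsilon\big(k^{1/2}+kD^{-1/2}\big).
$$
For $\Sigma\in\mathcal C^*_\alpha$ and the correct $\pi$, the approximation term in Theorem 3.1 is at most $Mk^{-\alpha}$. Put
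$$
k_*=\min\big\{\varepsilon^{-2/(2\alpha+1)},\ (D^{1/2}/\varepsilon)^{1/(\alpha+1)}\big\}\in[1,\,n/\log p].
$$
Then $k_*^{-2\alpha}$ is of the order of (1.3), and the choice $k=\lceil k_*\rceil$ proves the upper bound.

For the lower bound we may assume that $p$ is large, by the diagonal bound of Section 6.4. Let $k=\lceil k_*\rceil+1$. Let $A$ have entries $a=c_1k^{-\alpha-1}$ at all off-diagonal positions of its leading $k\times k$ block, and zero elsewhere. For small $c_1$, we have $\|A\|\le r_0$ and $\mathcal C(A)\subset\mathcal C_\alpha^*$.

Since $k\ge k_*$, we have $a^2\min(k,D)\le c_1^2\varepsilon^2$. The row sums are at most $s=k_*^{-\alpha}\le\varepsilon^{\alpha/(\alpha+1)}$, so $ns^2\le p^{1/(\alpha+1)}\log p$. Thus (3.1) holds with $\delta=\alpha/(2\alpha+2)$, for small $c_1$ and large $p$. Since $\|A\|\asymp k_*^{-\alpha}$, Theorem 3.4 completes the proof. ∎

*Proof of Corollary 4.2.* The matrix $\varepsilon\mu_D^{-1/2}H$ is feasible in (1.1), so the lower bound follows from Theorem 3.2.

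For the upper bound, let $G$ be the adjacency matrix of a subgraph with $v\le D$ vertices, degrees $d_i$ and average degree $\mu_D$. The weights $z_i=\varepsilon(\mu_D+d_i)\mu_D^{-1/2}$ satisfy (2.1) and sum to $2\varepsilon v\mu_D^{1/2}$. Average the images of this block under the automorphisms of $H$, and multiply by $pk/(v\mu_D)$. By transitivity, the resulting taper is $H$ and the total weight at every vertex is $2\varepsilon k\mu_D^{-1/2}$. Carathéodory's theorem for cones reduces the number of blocks to at most $p^2$ without changing these sums. Apply Theorem 3.1, noting that $\mu_D\le k$. ∎

*Proof of Corollary 4.3.* The matrix $D^{-1/2}\min(\tau,\varepsilon)$ is feasible in (1.1), so Theorem 3.2 gives the lower bound.

For the upper bound, set to zero each off-diagonal entry of $\bar\Sigma$ with absolute value at most $2\lambda_0\varepsilon$, and clip all entries to $[-M_0,M_0]$. This estimator is 2-local. When $\max|w_{ij}|\le\lambda_0\varepsilon$, each off-diagonal error is at most $\min(|\sigma_{ij}|,3\lambda_0\varepsilon)$, so the spectral norm error is at most $3\lambda_0r$. The complementary event has probability at most $p^{-3}$, and the error there is at most $2pM_0$. Its contribution to the risk is $O(1/p)=O(\varepsilon^2)$. ∎

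### 6.6. Proof of Lemma 1

We may assume that $\tau\ne0$, so that $\omega_D(\tau)>0$. We use Sion's (1958) theorem twice: infimum and supremum may be exchanged for a continuous convex–concave function on two convex sets, one of which is compact.

Condition (2.1) is unchanged when $(G,z)$ is multiplied by a positive number. The finite sums $(G,z)=\sum_B(G_B,z_B)$ therefore form a convex cone $\mathcal K$, in a space of dimension at most $p^2$. For a probability vector $w$, put
$$
\phi(G,z;w)=\sum_{i,j}(1-g_{ij})_+\,\tau_{ij}\sqrt{w_iw_j}+\sum_iz_iw_i.
$$
This function is convex in $(G,z)$ and concave in $w$. Its maximum over $w$ is $\|(1-G)_+\circ\tau+\operatorname{diag}(z)\|$. We claim that
$$
\inf_{(G,z)\in\mathcal K}\phi(G,z;w)\le2\omega_D(\tau)\qquad\text{for every }w.\tag{6.9}
$$

Put $u_i=\sqrt{w_i}$ and restrict all indices to the support of $u$. Let $H$ be a nonzero profile supported on $V\times V$, with $|V|\le D$. Denote its Euclidean row norms by $h_i$, and put $\bar h=\|H\|_F/|V|^{1/2}$. On $V$ define
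$$
g_{ij}=\frac{H_{ij}}{u_iu_j},\qquad z_i=\frac{\varepsilon}{u_i^2}\Big(\bar h+\frac{h_i^2}{\bar h}\Big).
$$
This is a block, because
$$
\varepsilon^2\sum_j\frac{g_{ij}^2}{z_j}\le\frac{\varepsilon h_i^2}{u_i^2\bar h}\le z_i.
$$
Moreover, $\sum_iz_iw_i=2\varepsilon|V|^{1/2}\|H\|_F$.

Choose one such profile $H^V$, possibly zero, for each $V$. The infimum in (6.9) is then at most
$$
\inf_{(H^V)}\ \max_{0\le A\le\tau}\Big\{u^{\mathsf T}Au+\sum_V\Big(2\varepsilon|V|^{1/2}\|H^V\|_F-\langle A,H^V\rangle\Big)\Big\},
$$
where $A$ is symmetric. Exchange the infimum and the maximum. The inner infimum is $-\infty$ unless $\|A_V\|_F\le2\varepsilon|V|^{1/2}$ for all $|V|\le D$. In that case it equals $u^{\mathsf T}Au$, and $A/2$ is feasible in (1.1). This proves (6.9).

Exchanging the infimum over $\mathcal K$ with the maximum over $w$, we obtain $(G,z)\in\mathcal K$ such that
$$
\|(1-G)_+\circ\tau+\operatorname{diag}(z)\|\le3\omega_D(\tau).
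$$
By Carathéodory's theorem, $(G,z)$ is a sum of at most $p^2$ blocks. Divide the $(i,j)$ entry of each block matrix by $\max(1,g_{ij})$. This preserves (2.1) and produces a cover with $1-T=(1-G)_+$. ∎

### 6.7. Proof of Lemma 2

Terms with different values of $|\Gamma|$ are orthogonal, so it suffices to treat $|\Gamma|=d$. Let $P(t)=\sum_{|\Gamma|=d}c_\Gamma q^\Gamma/\Gamma!$.

Let $Z$ be an $n\times p$ matrix of independent standard complex normal variables. Monomials in $Z$ have the same inner products as the corresponding Hermite polynomials in $X$. The left side of the inequality therefore equals $\mathbb E|P(Z)|^2$, where $q_{ab}(Z)=\sum_lZ_{la}Z_{lb}$.

Each $\Gamma$ arises from $2^dd!/\Gamma!$ sequences of $d$ ordered pairs. We can thus write
$$
P=\sum_{a\in[p]^{2d}}\Psi(a)\prod_{k=1}^dq_{a_{2k-1}a_{2k}},\qquad\|\Psi\|^2=\frac1{2^dd!}\sum_{|\Gamma|=d}\frac{c_\Gamma^2}{\Gamma!}.
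$$
Here $\Psi(a)=c_\Gamma/(2^dd!)$ when the pairs form $\Gamma$, and $\Psi(a)=0$ when some pair is a loop.

Let $\mathfrak m$ be the matching $\{1,2\},\dots,\{2d-1,2d\}$. Wick's formula for complex normal variables gives
$$
\mathbb E|P(Z)|^2=\sum_{\sigma}N(\sigma)\,\langle\Psi,\Psi^\sigma\rangle\le\|\Psi\|^2\sum_\sigma N(\sigma).
$$
The sum is over permutations $\sigma$ of $[2d]$, and $\Psi^\sigma$ is $\Psi$ with its arguments permuted. The number $N(\sigma)$ counts the sequences in $[n]^{2d}$ that are constant on the pairs of both $\mathfrak m$ and $\sigma(\mathfrak m)$.

Each perfect matching equals $\sigma(\mathfrak m)$ for exactly $2^dd!$ permutations. By Wick's formula for real normal variables, the sum of the counts over all perfect matchings is $\mathbb E\chi^d$. Hence $\sum_\sigma N(\sigma)=2^dd!\,\mathbb E\chi^d$, and the lemma follows. ∎
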